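\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\calG}{\mathcal G}
\newcommand{\calR}{\mathcal R}
\newcommand{\calF}{\mathcal F}
\newcommand{\calE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\affdim}{affdim}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sav}{sav}
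\DeclareMathOperator{\rnd}{round}
\newcommand{\MC}{\operatorname{MCerr}^{(1)}_{\calG}(T)}

\title{Instance-Adaptive Multiclass Multicalibration\\ via Online Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Huang, Morgenstern, Roth, and Zhang on online multicalibration with $n$ classes and $T$ rounds. If the conditional outcome means lie in an unknown affine subspace of unknown dimension $s$, then cumulative $\ell_1$ error $\widetilde O(n^{1/(s+2)}T^{(s+1)/(s+2)})$ is achievable with high probability. Our algorithm makes auxiliary forecasts that online ridge regression cannot improve, and rounds them with a facility location rule. It runs in polynomial time, and its analysis is elementary. It also lowers the exponent of the logarithmic factor from $2$ to $2/(s+2)$.
\end{abstract}

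\section{Introduction}

Suppose that a forecaster repeatedly sees a context, such as a patient's symptoms, and reports probabilities for $n$ possible diagnoses. The reports are calibrated if the outcomes following each reported vector average to that vector \citep{dawid}. They are multicalibrated if this remains true within each of several groups of contexts \citep{hkrr}. The standard route to these guarantees uses a net of the whole simplex and gives cumulative error $\widetilde O(T^{n/(n+1)})$ over $T$ rounds, which is nearly linear unless $n$ is small.

\citet{source} showed that the exponent need only depend on the dimension $s$ of the set of conditional outcome means. Their forecaster achieves error
\[
\widetilde O\bigl(n^{1/(s+2)}T^{(s+1)/(s+2)}\bigr)
\]
although it never sees the means and is not told $s$. It builds candidate forecasts from a hierarchy of outcome averages and chooses among them by minimizing interval swap regret for logarithmic loss. Their analysis decomposes the hierarchy to handle candidates that are found late, and counts candidates by a Hellinger packing bound derived from Milman's ellipsoid theorem. A separate controller searches for the right resolution. It is natural to ask how much of this is needed:

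\begin{quote}\itshape
Does adaptation to an unknown affine subspace follow from elementary online algorithms and an ordinary volume bound?
\end{quote}

We show that it does (Theorem~\ref{thm:main}). Our algorithm draws an auxiliary forecast $\nu_t$ and announces a rounded value $p_t$. The auxiliary forecasts are nearly unbiased within each group and each announced value. If $M$ values are used, the calibration error is therefore at most
\[
\sum_t\|\nu_t-p_t\|_1+\widetilde O\bigl(\sqrt{nTM}\bigr).
\]
This is a facility location objective: we pay for moving each point to a center, and we pay for the number of centers. A greedy online rule competes with every set of centers chosen in hindsight, so the algorithm never has to choose a resolution.

It remains to ensure that a good set of centers exists. If the auxiliary forecasts were often far from the span of the means, projecting them onto that span would reduce their squared loss. Projection is a linear map, so we rule this out by choosing forecasts that online linear regression cannot improve. A net of the affine hull of the means is then a good set of centers. The only tail bound in the proof is one application of Markov's inequality.

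\subsection{Related work}

\paragraph{Adaptive and high-dimensional calibration.}
The theorem we reprove is due to \citet{source}, and we know of no other proof. They also give a lower bound that matches it up to logarithmic factors, a separate result that we do not revisit. Their earlier paper \citep{scalar} treats binary outcomes by refining a dyadic grid. For marginal calibration in high dimension without structural assumptions, see \citet{peng}, \citet{fgms}, \citet{fm}, and \citet{tang}.

\paragraph{Defensive forecasting.}
Choosing forecasts so that bettors cannot profit is the method of \citet{vts}. Its randomized step is the outgoing minimax problem of \citet{fh}, also called an expected variational inequality \citep{evi}. Closest to our use of it are \citet{nrrx} and \citet{fp}. The latter reduce multicalibration to online learning through this step, and note that the step can itself be solved by regret minimization. We solve it with the update of \citet{prod}. Rounding an auxiliary forecast to obtain calibration appears in \citet{kf}, with a fixed discretization.

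\paragraph{Online regression.}
Our bettors run the ridge forecaster of \citet{vovk} and \citet{aw}, and Lemma~\ref{lem:regression} rests on their regret bound. \citet{gjrr} reduce binary multicalibration to online regression. Deriving uniform concentration from a regret bound follows \citet{aps} and \citet{rs}.

\paragraph{Online facility location.}
The online problem was introduced by \citet{meyerson}. Our opening rule and its harmonic-sum analysis adapt those of \citet{fotakis}, with an opening price that falls as rounding cost accumulates. Our contribution is the reduction to this problem, together with the use of regression to keep forecasts near the unknown subspace. We prove all the facts that we take from these three lines of work.

\section{Problem and results}

\subsection{Online multicalibration}

We use the model of \citet{source}. Fix integers $T,n\ge1$, a confidence level $\delta\in(0,1)$, and a finite nonempty family $\calG$ of groups $g:\mathcal X\to[0,1]$. Let $\Delta$ be the probability simplex in $\R^n$ and let $q_0=(1/n,\ldots,1/n)$. We write $e_i$ for standard basis vectors, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm. The distance $\dist$ from a point to a set is always measured in $\ell_1$.

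On round $t$ the learner sees a context $x_t$, announces a distribution $\pi_t$ on $\Delta$, and draws $p_t\sim\pi_t$. It then sees an outcome $y_t\in\Delta$. Let $\calF_t^-$ contain everything determined before the draw, including $x_t$, $\pi_t$, and the learner's state. The adversary is adaptive, but given $\calF_t^-$, the outcome is independent of the learner's fresh randomness. The conditional mean is $\mu_t=\E[y_t\mid\calF_t^-]$, and the error is
\[
\MC=\max_{g\in\calG}\sum_{v\in\{p_1,\ldots,p_T\}}
\Bigl\|\sum_{t:p_t=v}g(x_t)(y_t-v)\Bigr\|_1 .
\]
Throughout, $L=\log\bigl(eT(|\calG|+2)/\delta\bigr)$. Note that $L\ge1+\log T\ge\log(1+T)$.

\subsection{Adaptation to affine dimension}

The affine dimension $\affdim$ of a set is the dimension of its affine hull.

\begin{theorem}[Affine-dimensional upper bound]\label{thm:main}
Given $T,n,\delta,\calG$, Algorithm~\ref{alg:main} uses polynomially many exact real operations in $T,n,|\calG|$. Against any adaptive adversary, with probability at least $1-\delta$,
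\[
\MC\le C\,L^{2/(s+2)}\,n^{1/(s+2)}T^{(s+1)/(s+2)},
\qquad s=\affdim\{\mu_1,\ldots,\mu_T\}.
\]
Here $C=20000$, and both $s$ and the affine hull of the means may depend on the realized history.
\end{theorem}

Theorem~1 of \citet{source} gives this guarantee for their algorithm, with an unspecified universal constant and with $\log^2(eTn|\overline{\calG}|/\delta)$ in place of $L^{2/(s+2)}$. There $\overline{\calG}$ is $\calG$ together with the constant group. Since $L^{2/(s+2)}\le L\le3\log(eTn|\overline{\calG}|/\delta)$, our bound implies theirs for all parameter values.

\begin{remark}[Approximate structure]
\citet{source} supplement their theorem with a remark: if all means are within $\ell_1$ distance $\rho$ of an $s$-dimensional convex set, the error grows by $\widetilde O(T\sqrt\rho)$. Appendix~\ref{app:robust} obtains the smaller term $O(T\rho)$, but with a variant that, unlike their algorithm, does not run in polynomial time. Theorem~\ref{thm:main} does not use that appendix.
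\end{remark}

\section{The algorithm}

The algorithm consists of a rounding rule, a collection of bettors, and a rule for drawing the auxiliary forecast $\nu_t\in\Delta$.

\subsection{Rounding rule}

Let $\calR_t=\{q_0,p_1,\ldots,p_t\}$ be the set of \emph{centers} after round $t$, and let $D_t=\sum_{\tau\le t}\|\nu_\tau-p_\tau\|_1$ be the rounding cost so far. For $\nu\in\Delta$, define the amount that a center at $\nu$ would save on earlier forecasts,
\[
\sav_t(\nu)=\sum_{\tau<t}\bigl[\dist(\nu_\tau,\calR_{t-1})-\dist(\nu_\tau,\calR_{t-1}\cup\{\nu\})\bigr].
\]
We announce $p_t=\rnd_t(\nu_t)$, where
\begin{equation}\label{eq:round}
\rnd_t(\nu)=
\begin{cases}
\nu,&\text{if }D_{t-1}\sav_t(\nu)\ge nTL,\\
\text{the oldest $\ell_1$-nearest point of }\calR_{t-1},&\text{otherwise.}
\end{cases}
\end{equation}
In the first case we say that the round \emph{opens} a center. This never happens on round one, so $M:=|\calR_T|\le T$. Number the centers in order of appearance, and let $k_t$ be the number of $p_t$.

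\subsection{Regression bettors}

On each round a \emph{bettor} sees a feature $\phi_t\in\R^m$ with $\|\phi_t\|\le1$, places a bet $b_t\in\R^n$, and then sees a residual $r_t\in\R^n$ with $\|r_t\|\le2$. It estimates the residual by ridge regression around an initial matrix $U_0\in\R^{n\times m}$ of operator norm at most one. With $\lambda=72$, let
\[
V_t=\lambda I+\sum_{\tau\le t}\phi_\tau\phi_\tau^\top,\qquad
Z_t=\sum_{\tau\le t}(r_\tau-U_0\phi_\tau)\phi_\tau^\top,\qquad
U_t=U_0+Z_{t-1}V_t^{-1}.
\]
The bet $b_t$ is the Euclidean projection of $U_t\phi_t$ onto $\{b:\|b\|\le2\}$. The bettor's wealth is
\begin{equation}\label{eq:wealth}
W_0=1,\qquad W_t=W_{t-1}\bigl(1+\ip{b_t}{r_t}/8\bigr)>0 .
\end{equation}
We use the following $|\calG|+2$ bettors.
\begin{center}
\begin{tabular}{llll}
bettor & feature $\phi_t$ & residual $r_t$ & $U_0$\\ \hline
group bettor, for each $g\in\calG$ & $g(x_t)e_{k_t}\in\R^T$ & $\nu_t-y_t$ & $0$\\
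subspace bettor & $\nu_t$ & $\nu_t-y_t$ & $I/2$\\
noise bettor & $\nu_t$ & $y_t-\mu_t$ & $I/2$
\end{tabular}
\end{center}
The noise bettor appears only in the analysis. The algorithm runs the others, which we call \emph{active}.

\subsection{Prediction rule}

Once $x_t$ is known, each bet is a known function of $\nu_t$. Let $\bar b_t(\nu)$ be the average of the bets that the active bettors would place if $\nu_t=\nu$, weighted by their wealths $W_{t-1}$. We want a distribution of $\nu_t$ against which this average bet earns almost nothing. Set $\eta=1/(32T)$ and $K=\lceil64T^2\log(en)\rceil$, and compute
\begin{equation}\label{eq:inner}
u^1=q_0,\qquad
u^{\ell+1}_i=u^\ell_i\Bigl(1+\eta\ip{\bar b_t(u^\ell)}{u^\ell-e_i}\Bigr)
\qquad(1\le i\le n,\ 1\le\ell\le K).
\end{equation}
The inner products lie in $[-4,4]$ and average to zero under the weights $u_i^\ell$, so every $u^\ell$ lies in $\Delta$.

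\begin{algorithm}[h]
\caption{Forecasting with online rounding}\label{alg:main}
\begin{algorithmic}
\Require $T,n,\delta,\calG$.
\For{$t=1,\ldots,T$}
\State Observe $x_t$ and compute $u^1,\ldots,u^K$ by \eqref{eq:inner}.
\State Announce the law $\pi_t$ of $\rnd_t(u^\ell)$ for a uniform index $\ell\in\{1,\ldots,K\}$.
\State Draw $\ell$, set $\nu_t=u^\ell$, and predict $p_t=\rnd_t(\nu_t)$.
\State Observe $y_t$ and update $\calR_t$, $D_t$, and the active bettors.
\EndFor
\end{algorithmic}
\end{algorithm}

Given $\calF_t^-$, the forecast $\nu_t$ is independent of $y_t$. This requires only the independence of $p_t$ and $y_t$, since the learner may draw $p_t$ first and draw $\ell$ from its law given $p_t$ at the end of the round. Appendix~\ref{app:runtime} counts the operations.

\section{Bounding the calibration error}

The analysis has three parts. We show that no linear function of a bettor's features predicts its residuals well. For the group bettors, this reduces calibration to clustering the auxiliary forecasts. For the other two bettors, it places those forecasts near the affine hull of the means. Appendix~\ref{app:proofs} proves the lemmas.

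\subsection{Bounded wealth rules out linear corrections}

The prediction rule keeps the expected wealth of the active bettors bounded, and the noise bettor plays a fair game.

\begin{lemma}[Wealth bound]\label{lem:wealth}
The event $\calE$ that every bettor ends with $\log W_T\le L$ has probability at least $1-\delta$.
\end{lemma}

On the other hand, a bettor becomes rich whenever some matrix predicts its residuals. The next bound is deterministic, so the matrix may be chosen after play.

\begin{lemma}[Regression bound]\label{lem:regression}
For every bettor, every realization, and every $U\in\R^{n\times m}$,
\[
\sum_{t=1}^T\bigl(2\ip{U\phi_t}{r_t}-\|U\phi_t\|^2\bigr)
\le16\log W_T+\lambda\|U-U_0\|_F^2+9\log\det(V_T/\lambda).
\]
\end{lemma}

\subsection{A good set of centers controls error}

For a group bettor, we let column $k$ of $U$ follow the signs of the bias at center $k$. This gives the facility location objective from the introduction.

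\begin{lemma}[Error from rounding cost]\label{lem:group}
On $\calE$, we have $\MC\le D_T+49\sqrt{nTLM}$.
\end{lemma}

The rounding rule controls both terms. Each new center is paid for by earlier rounding cost. Conversely, a forecast with many earlier neighbors cannot be rounded far, because a center placed at it would save too much.

\begin{lemma}[Facility location bound]\label{lem:round}
On every realization, $nTL(M-1)\le D_T^2$. Moreover, for every finite nonempty $Q\subseteq\R^n$,
\[
D_T\le6L\sqrt{nT|Q|}+6\Bigl(T\sum_t\dist(\nu_t,Q)^2\Bigr)^{1/2}.
\]
\end{lemma}

The first inequality gives $\sqrt{nTLM}\le\sqrt{nTL}+D_T$, so Lemma~\ref{lem:group} bounds the error by $50D_T+49\sqrt{nTL}$. The second inequality then yields the following.

\begin{corollary}[Error from any set of centers]\label{cor:centers}
On $\calE$, simultaneously for all finite nonempty $Q\subseteq\R^n$,
\[
\MC\le350\biggl[L\sqrt{nT|Q|}+\Bigl(T\sum_t\dist(\nu_t,Q)^2\Bigr)^{1/2}\biggr].
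\]
\end{corollary}

\subsection{Low-dimensional means confine the forecasts}

Let $P$ be the orthogonal projection onto the linear span of the means. We apply Lemma~\ref{lem:regression} to the subspace and noise bettors with $U=(I-P)/2$. Their residuals sum to $\nu_t-\mu_t$, so adding the two bounds cancels the outcomes. The choice $U_0=I/2$ makes the ridge penalty depend on the rank of $P$ and not on $n$.

\begin{lemma}[Distance to the affine hull]\label{lem:subspace}
Let $A$ be the affine hull of $\mu_1,\ldots,\mu_T$ and let $s=\dim A$. On $\calE$,
\[
\sum_t\dist(\nu_t,A)^2\le1400\,n(s+1)L .
\]
\end{lemma}

\section{Choosing the resolution in hindsight}\label{sec:resolution}

\begin{proof}[Proof of the error bound in Theorem~\ref{thm:main}]
Work on $\calE$ and set $\eps=(nL^2/T)^{1/(s+2)}$. We must show that $\MC\le CT\eps$. The error is always at most $2T$, so we may assume $\eps\le1/2$.

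Let $Q$ be a maximal $16\eps$-separated subset, in $\ell_1$, of $\{a\in A:\|a-\mu_1\|_1\le4\}$. Within $A$, the open balls of radius $8\eps$ about its points are disjoint and lie in a ball of radius $4+8\eps$. Comparing $s$-dimensional volumes gives
\[
|Q|\le\Bigl(1+\frac1{2\eps}\Bigr)^s\le\eps^{-s},
\]
which also holds when $s=0$. Since $\|\nu_t-\mu_1\|_1\le2$, a nearest point of $A$ to $\nu_t$ is within distance $4$ of $\mu_1$. Maximality of $Q$ therefore gives $\dist(\nu_t,Q)\le\dist(\nu_t,A)+16\eps$.

We have $nL^2\eps^{-s}=T\eps^2$ and $s+1\le2^s\le\eps^{-s}$. Hence $L\sqrt{nT|Q|}\le T\eps$, and Lemma~\ref{lem:subspace} gives
\[
\Bigl(T\sum_t\dist(\nu_t,Q)^2\Bigr)^{1/2}
\le\sqrt{1400\,Tn(s+1)L}+16T\eps\le54T\eps .
\]
By Corollary~\ref{cor:centers}, $\MC\le350\cdot55\,T\eps\le CT\eps$.
\end{proof}

\appendix

\section{Analysis of the algorithm}\label{app:proofs}

We use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ without further mention.

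\subsection{The high-probability event}

\begin{proof}[Proof of Lemma~\ref{lem:wealth}]
\textbf{Step 1. The average bet earns almost nothing.}
Fix a round $t$ and a coordinate $i$. Since $u_i^1=1/n$ and $u_i^{K+1}\le1$, taking logarithms in \eqref{eq:inner} gives
\[
\log n\ge\eta\sum_{\ell=1}^K\ip{\bar b_t(u^\ell)}{u^\ell-e_i}-16\eta^2K .
\]
Divide by $\eta K$ and average over $i$ with weights $\mu_{t,i}$. By conditional independence of $\nu_t$ and $y_t$,
\[
\E\bigl[\ip{\bar b_t(\nu_t)}{\nu_t-y_t}\bigm|\calF_t^-\bigr]
=\frac1K\sum_{\ell=1}^K\ip{\bar b_t(u^\ell)}{u^\ell-\mu_t}
\le\frac{\log n}{\eta K}+16\eta\le\frac1T .
\]

\textbf{Step 2. Apply Markov's inequality.}
Round $t$ multiplies the total active wealth by $1+\ip{\bar b_t(\nu_t)}{\nu_t-y_t}/8$. Its final expectation is thus at most $(1+1/T)^T(|\calG|+1)\le e(|\calG|+1)$. The noise bettor's bet is determined by $\calF_t^-$ and $\nu_t$, and $\E[y_t-\mu_t\mid\calF_t^-,\nu_t]=0$, so its expected wealth remains one. With probability at least $1-\delta$, the sum of all final wealths is therefore at most $e(|\calG|+2)/\delta\le e^L$.
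\end{proof}

\subsection{Regression}

\begin{proof}[Proof of Lemma~\ref{lem:regression}]
\textbf{Step 1. Bound the squared loss of the bets.}
Let
\[
f_t(U)=\lambda\|U-U_0\|_F^2+\sum_{\tau\le t}\|r_\tau-U\phi_\tau\|^2 .
\]
Completing the square gives $f_t(U)=\min f_t+\tr\bigl((U-U_t^*)V_t(U-U_t^*)^\top\bigr)$, where $U_t^*=U_0+Z_tV_t^{-1}$. Now $U_t^*-U_t=(r_t-U_0\phi_t)\phi_t^\top V_t^{-1}$ and $\|r_t-U_0\phi_t\|\le3$. Therefore
\[
\min f_{t-1}+\|r_t-U_t\phi_t\|^2\le f_t(U_t)\le\min f_t+9\,\phi_t^\top V_t^{-1}\phi_t .
\]
Since $V_{t-1}=V_t-\phi_t\phi_t^\top$, we have
\[
\phi_t^\top V_t^{-1}\phi_t=1-\frac{\det V_{t-1}}{\det V_t}\le\log\frac{\det V_t}{\det V_{t-1}} .
\]
Also $\|r_t-b_t\|\le\|r_t-U_t\phi_t\|$, because we project onto a ball containing $r_t$. Summing over $t$ and using $\min f_0=0$ gives, for every $U$,
\begin{equation}\label{eq:regret}
\sum_t\|r_t-b_t\|^2\le f_T(U)+9\log\det(V_T/\lambda).
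\end{equation}

\textbf{Step 2. Convert squared loss into wealth.}
Since $\|b_t\|,\|r_t\|\le2$, the update \eqref{eq:wealth} gives
\begin{equation}\label{eq:logwealth}
16\log\frac{W_T}{W_0}\ge\sum_t\Bigl(2\ip{b_t}{r_t}-\tfrac14\ip{b_t}{r_t}^2\Bigr)
\ge\sum_t\bigl(\|r_t\|^2-\|r_t-b_t\|^2\bigr).
\end{equation}
Substitute \eqref{eq:regret} and use $\|r_t\|^2-\|r_t-U\phi_t\|^2=2\ip{U\phi_t}{r_t}-\|U\phi_t\|^2$.
\end{proof}

\subsection{Bias within a group}

\begin{proof}[Proof of Lemma~\ref{lem:group}]
Fix $g\in\calG$ and let $B_k=\sum_{t:k_t=k}g(x_t)(\nu_t-y_t)$ for $1\le k\le T$. By the triangle inequality, the error of $g$ is at most $D_T+\sum_k\|B_k\|_1$.

Apply Lemma~\ref{lem:regression} to the bettor for $g$, taking column $k$ of $U$ to be $\gamma\sign(B_k)$, with coordinatewise signs and $\gamma=\sqrt{LM/(nT)}$. Both $\sum_t\|U\phi_t\|^2$ and $\|U\|_F^2$ are at most $\gamma^2nT=LM$. The matrix $V_T/\lambda$ is diagonal. At most $M$ of its diagonal entries differ from one, and each is at most $1+T$, so $\log\det(V_T/\lambda)\le LM$. On $\calE$ we obtain
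\[
2\gamma\sum_k\|B_k\|_1\le LM+16L+72LM+9LM\le98LM .
\]
Dividing by $2\gamma$ proves the lemma.
\end{proof}

\subsection{Facility location}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Write $c_t=\|\nu_t-p_t\|_1\le2$. This is zero on opening rounds and equals $\dist(\nu_t,\calR_{t-1})$ on all other rounds.

\textbf{Step 1. Count the centers.}
The nonnegative potential $\sum_{\tau\le t}\dist(\nu_\tau,\calR_t)$ starts at zero. It falls by $\sav_t(\nu_t)$ on an opening round and rises by $c_t$ on any other round. The savings on the $M-1$ opening rounds therefore sum to at most $D_T$. By \eqref{eq:round}, each of them satisfies $D_T\sav_t(\nu_t)\ge nTL$. Summing gives $D_T^2\ge nTL(M-1)$.

\textbf{Step 2. Bound the cost of one round.}
Let $\theta=L\sqrt{nT|Q|}\ge1$ and $a_t=\dist(\nu_t,Q)$. Partition the rounds into at most $|Q|$ clusters by assigning each $\nu_t$ to a nearest point of $Q$. The rounds with $D_{t-1}<\theta$ cost at most $\theta+2\le3\theta$ in total. The first rounds of the clusters cost at most $2\min\{|Q|,T\}\le2\theta$ in total.

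Let $t$ be any other round that does not open a center. Let $J$ be its cluster, and let $j\ge1$ be the number of earlier rounds in $J$. By \eqref{eq:round}, $\sav_t(\nu_t)<nTL/\theta$. All terms of $\sav_t(\nu_t)$ are nonnegative, and the term of an earlier round $\tau\in J$ is at least
\[
\dist(\nu_\tau,\calR_{t-1})-\|\nu_\tau-\nu_t\|_1
\ge c_t-2\|\nu_\tau-\nu_t\|_1\ge c_t-2a_t-2a_\tau .
\]
Averaging over these $j$ rounds and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:oneround}
c_t\le\frac{nTL}{\theta j}+2a_t+\frac2{\sqrt j}\Bigl(\sum_{\tau\in J}a_\tau^2\Bigr)^{1/2}.
\end{equation}

\textbf{Step 3. Sum the costs.}
Each value of $j$ occurs at most once in $J$, and we have $\sum_{j\le|J|}1/j\le L$ and $\sum_{j\le|J|}j^{-1/2}\le2\sqrt{|J|}$. The rounds of $J$ covered by \eqref{eq:oneround} thus cost at most
\[
\frac{nTL^2}{\theta}+6\Bigl(|J|\sum_{\tau\in J}a_\tau^2\Bigr)^{1/2},
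\]
where we also applied Cauchy--Schwarz to $\sum_{t\in J}a_t$. Summed over the clusters, the first terms contribute at most $\theta$, and the second contribute at most $6(T\sum_ta_t^2)^{1/2}$ by Cauchy--Schwarz again. Adding the $5\theta$ from Step~2 completes the proof.
\end{proof}

\subsection{Distance to the affine hull}

\begin{proof}[Proof of Lemma~\ref{lem:subspace}]
The projection $P$ onto the span of the means has rank at most $s+1$. Let $h_t=(I-P)\nu_t$ and $X=\sum_t\|h_t\|^2$.

\textbf{Step 1. Bound the determinant.}
The subspace and noise bettors share the matrix $V_T$. Extend an orthonormal basis of the range of $P$ to one of $\R^n$. The diagonal entry of $V_T/\lambda$ at a basis vector $v$ is $1+\sum_t\ip{v}{\nu_t}^2/\lambda$. Its logarithm is at most $L$, and is also at most $\sum_t\ip{v}{\nu_t}^2/\lambda$. Use the first bound in the range of $P$ and the second in its orthogonal complement. The determinant of a positive definite matrix is at most the product of its diagonal entries, so
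\[
\log\det(V_T/\lambda)\le(s+1)L+X/72 .
\]

\textbf{Step 2. Add the two regression bounds.}
Take $U=(I-P)/2$, so that $U\phi_t=h_t/2$ and $\|U-U_0\|_F^2\le(s+1)/4$. On $\calE$, Lemma~\ref{lem:regression} gives, for each of the two bettors,
\[
\sum_t\ip{h_t}{r_t}-\frac X4\le16L+18(s+1)+9(s+1)L+\frac X8\le43(s+1)L+\frac X8 .
\]
The two residuals sum to $\nu_t-\mu_t$. Since $h_t$ is orthogonal to $P\nu_t$ and to $\mu_t$, we have $\ip{h_t}{\nu_t-\mu_t}=\|h_t\|^2$. Adding the bounds gives $X/2\le86(s+1)L+X/4$, that is, $X\le344(s+1)L$.

\textbf{Step 3. Pass from the span to the affine hull.}
Let $\one$ be the all-ones vector. The point $P\nu_t+\ip{\one}{h_t}\mu_1$ is a linear combination of the means, and its coordinates sum to one. The coefficients of the combination then also sum to one, so the point lies in $A$. Its $\ell_1$ distance from $\nu_t$ is at most $2\|h_t\|_1\le2\sqrt n\,\|h_t\|$. Hence $\sum_t\dist(\nu_t,A)^2\le4nX\le1400\,n(s+1)L$.
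\end{proof}

\subsection{Runtime}\label{app:runtime}

As in \citet{source}, exact arithmetic, comparisons, logarithms, square roots, group evaluations, and uniform draws have unit cost. Each round evaluates $\bar b_t$ at $K=O(T^2\log(en))$ points. One evaluation computes $\rnd_t$ in $O(nT^2)$ operations. It then performs, for each of the $|\calG|+1$ active bettors, a constant number of matrix operations in dimension at most $\max\{n,T\}$. The total is polynomial in $T,n,|\calG|$, which completes the proof of Theorem~\ref{thm:main}.

\section{Means near a low-dimensional set}\label{app:robust}

Only Lemma~\ref{lem:subspace} needs to be replaced to handle approximate structure. The replacement uses exponentially many bettors.

\begin{proposition}[Approximate structure]
There are a universal constant $C'$ and an algorithm, not running in polynomial time, with the following guarantee. With probability at least $1-\delta$, for every nonempty closed convex $S\subseteq\Delta$ and every integer $s\ge\affdim S$,
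\[
\MC\le C'\biggl[(nL^2)^{1/(s+2)}T^{(s+1)/(s+2)}+\Bigl(T\sum_t\dist(\mu_t,S)^2\Bigr)^{1/2}\biggr].
\]
\end{proposition}

\begin{proof}
\textbf{Step 1. Bet on distances to polytopes.}
Let $\mathcal N$ be a maximal $(1/T)$-separated subset of $\Delta$ in $\ell_1$. By volume, $|\mathcal N|\le(1+2T)^n\le e^{nL}$. For $Q\subseteq\mathcal N$ with $1\le|Q|\le T$, the function $d_Q(\nu)=\dist(\nu,\conv Q)$ on $\R^n$ is convex, piecewise linear, and $1$-Lipschitz in $\ell_1$. Fix a piecewise constant choice of subgradient $\sigma_Q(\nu)\in[-1,1]^n$.

Replace the subspace and noise bettors by one pair for each such $Q$, with the same two residuals as before. Both members bet $b_t=d_Q(\nu_t)\sigma_Q(\nu_t)/2$ and start with wealth $W_0=1/(T|\mathcal N|^{|Q|})$. The initial wealths of each kind sum to at most one. Also $|\ip{b_t}{r}|\le d_Q(\nu_t)\le2$ whenever $r$ is a difference of probability vectors. The proofs of Lemma~\ref{lem:wealth} and Corollary~\ref{cor:centers} therefore still apply.

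On $\calE$, each new bettor has $\log(W_T/W_0)\le3n|Q|L$. Add the first inequality of \eqref{eq:logwealth} for the two members of a pair, and use $\ip{\sigma_Q(\nu_t)}{\nu_t-\mu_t}\ge d_Q(\nu_t)-d_Q(\mu_t)$. This gives
\begin{equation}\label{eq:polytope}
96\,n|Q|L\ge\sum_t\Bigl(\tfrac12d_Q(\nu_t)^2-d_Q(\nu_t)d_Q(\mu_t)\Bigr)
\ge\sum_t\Bigl(\tfrac14d_Q(\nu_t)^2-d_Q(\mu_t)^2\Bigr).
\end{equation}

\textbf{Step 2. Choose the polytope.}
As in Section~\ref{sec:resolution}, set $\eps=(nL^2/T)^{1/(s+2)}$ and assume $\eps\le1/2$. A maximal $16\eps$-separated subset of $S$ has at most $\eps^{-s}\le T$ points. Move each of them by at most $1/T\le\eps$ to a point of $\mathcal N$, and call the resulting set $Q$. Every point of $S$ is within $17\eps$ of $Q$. By convexity, every point of $\conv Q$ is within $\eps$ of $S$. Consequently
\[
d_Q(\mu_t)\le\dist(\mu_t,S)+17\eps,\qquad
\dist(\nu_t,Q)\le d_Q(\nu_t)+18\eps .
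\]
Since $n|Q|L^2\le T\eps^2$, inequality \eqref{eq:polytope} now gives
$\sum_t\dist(\nu_t,Q)^2=O\bigl(T\eps^2+\sum_t\dist(\mu_t,S)^2\bigr)$.
Corollary~\ref{cor:centers} completes the proof.
\end{proof}

\end{document}
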